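# Between Two Trees: Exact Degrees at Second-Order Cost for Robustly Feasible Degree-Bounded MSTs

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a graph with edge costs and integer lower and upper bounds on the degrees, the BDMST problem asks for a cheapest spanning tree that obeys the bounds. Even feasibility is NP-hard. Chaudhuri, Rao, Riesenfeld and Talwar showed how to keep the cost optimal while relaxing the degrees, and Singh and Lau reduced the degree error to $\pm1$. These algorithms cannot guarantee a prescribed degree. When they are run with tightened upper bounds to avoid violation, their cost guarantee loses a first difference of the LP value.

In this paper we remove the violation for robustly feasible instances. Let $\mathrm{LP}(t)$ be the value of the standard relaxation with all bounds shifted by $t$. If the relaxations for $t=-2$ and $t=2$ are feasible, we find in polynomial time a tree that meets every bound exactly, even where the lower and upper bounds coincide. Its cost exceeds $\mathrm{LP}(0)$ by at most the second difference $\mathrm{LP}(-2)-2\mathrm{LP}(0)+\mathrm{LP}(2)$. This error is optimal up to a constant factor unless P = NP.

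We also prove a sharp intermediate value theorem. If one MST has degrees strictly below an integer target on a set of vertices, and another has degrees strictly above it, then some MST meets the target. Finally, we give a Hall-type condition for realizing a complete degree sequence whose non-leaf degrees are at least 17. The condition is a necessary one strengthened by a constant margin per vertex.

**Keywords** Approximation algorithms · Minimum spanning trees · Degree constraints · Matroids

## 1 Introduction

We study minimum cost spanning trees of a graph $G=(V,E)$ subject to bounds $A_v\le \deg(v)\le B_v$. The costs are arbitrary. Upper bounds alone can express the Hamiltonian path problem, and so can lower bounds alone. Work on this problem, the BDMST problem, has therefore concentrated on trees that violate the bounds by a little.

Chaudhuri, Rao, Riesenfeld and Talwar [7] obtained optimal cost with additive degree error $O(\log n/\log\log n)$, in quasi-polynomial time. Goemans [13] reduced the error to 2 in polynomial time. Singh and Lau [22] reduced it to 1, which is best possible if every feasible instance must be handled.

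A degree bound is often a hard constraint, however. One can ask what is possible with *no* violation when the instance is not on the edge of feasibility. The known answer is to run the Singh–Lau algorithm with the bounds $A+1$ and $B-1$. This has two shortcomings. It needs $B_v-A_v\ge2$ at every vertex, so it cannot prescribe a degree. It also pays the full price of the tightening, even when the original linear program has an integral optimum.

We address both. Let $\mathrm{LP}(t)$ be the least cost of a fractional spanning tree with degrees between $A_v+t$ and $B_v+t$. Suppose that these programs are feasible for $t=\pm2$. We give a polynomial-time algorithm that finds a spanning tree $T$ with $A_v\le\deg_T(v)\le B_v$ for all $v$ and

$$c(T)\le \mathrm{LP}(0)+D,\qquad D=\mathrm{LP}(-2)-2\,\mathrm{LP}(0)+\mathrm{LP}(2).$$

This is Theorem 11. It allows $A_v=B_v$, and the constrained vertices may be adjacent. If $\mathrm{LP}(t)$ is affine on $[-2,2]$, the tree is optimal, however steep the function is. In general the error depends on the curvature of the LP value and not on its slope.

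The result is new even for the classical problem with one upper bound $B$ at all vertices. Fix any graph with integer costs in $[0,W]$. For all but $2+\sqrt{8nW}$ of the feasible values of $B$, our algorithm solves this NP-hard problem *exactly* (Corollary 12).

### 1.1 Previous Techniques

Könemann and Ravi [17] used Lagrangean multipliers to turn the BDMST problem into a problem about the MSTs of a modified cost function. Chaudhuri et al. [7] observed that no cost is lost if the vertices with positive multipliers also have *high* degree. This led them to the MSTDB problem, which asks for an MST obeying both lower and upper bounds.

Their algorithms stop with witnesses of two kinds, in the style of Fürer and Raghavachari [12]. One kind is a set whose average degree is high in every MST. The other is a set whose average degree is low in every MST. Each witness concerns only one side of the bounds. This suggests that lower and upper bounds barely interact, and it is the starting point of our work.

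If the constrained vertices form a stable set, the two sides do not interact at all. Frank [11, Theorem 9.1.16] characterized feasibility in this case by one condition for each side. Brause et al. [5] solved the weighted version by Edmonds' matroid intersection algorithm [8]. For lower bounds alone and without costs, Egawa and Ozeki [9] and Z. Király [16] treat constrained sets that induce a cograph. For metric costs, Fekete et al. [10] meet upper bounds exactly at a constant factor in cost.

### 1.2 Our Results and Techniques

Our algorithms hold two trees, one with low degrees and one with high degrees, and swap edges until the trees coincide. Swap rounding [3] also merges bases in this way, but it controls degrees only in distribution. We control them exactly.

The difficulty is that an edge chosen to repair one endpoint disturbs the other. We use the fact that the undecided edges of the high tree form a forest, and we keep a bounded deficit in each of its components. A *cycle* of swaps, in which every component is repaired once and disturbed once, preserves this bound.

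In Sect. 4 this gives an intermediate value theorem (Theorem 8). Suppose some MST has degree less than $B_v$ at every vertex, and some other MST has degree greater than $A_v$ at every vertex. Then a third MST obeys both bounds. Neither strict inequality can be weakened. As a consequence, in polynomial time we either solve the MSTDB problem exactly or find a one-sided witness whose average degree is within a constant of the bounds (Theorem 9).

In Sect. 5 we add costs. We show that greedy swaps never increase the total cost of the two trees minus the cost of the cheapest tree between them. Under the Lagrangean costs, this potential yields the second difference $D$.

The degrees of a tree have a fixed sum, so these theorems do not apply directly when *every* degree is prescribed. Section 6 treats that case for MSTs (Theorem 13). It assumes that a natural necessary condition holds with a margin of 16 per vertex, which restricts it to sequences with large non-leaf degrees.

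The Appendix shows that the error $D$ is optimal up to a constant factor unless P = NP. We do not know whether the shift 2 can be lowered to 1. In particular, Theorem 11 does not imply the theorem of Singh and Lau, which needs only one unit of room. When both apply, one can take the cheaper tree.

### 1.3 Recent Work

T. Király, Lau and Singh [15] extended iterative relaxation to matroids, and we use their rounding lemma. Linhares and Swamy [18] and Blauth and Zenklusen [2] developed Lagrangean cost bounding into general frameworks, still with violated constraints. Bhattacharya et al. [4] give faster algorithms with additive error one for unweighted graphs.

## 2 Bounded-Degree Minimum Spanning Trees

**BDMST Problem** Given a connected simple graph $G=(V,E)$ on $n$ vertices, costs $c:E\to\mathbb Q$, and bounds $A_v\le B_v$, find a cheapest spanning tree $T$ with $A_v\le\deg_T(v)\le B_v$ for all $v$.

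Finite bounds are integers. An absent bound is written $A_v=-\infty$ or $B_v=\infty$, so that shifting does not affect it. A vertex with neither bound is *free*. For a vertex set $S$ we write $\deg_T(S)=\sum_{v\in S}\deg_T(v)$, and similarly $A(S)$ and $B(S)$.

It is convenient to work with a *forest matroid*: a matroid on the edges of a graph, all of whose bases are forests. The spanning trees of $G$ are the bases of a forest matroid, and so are its MSTs. A *fractional base* is a convex combination of bases. Matroids are given by independence oracles, so linear programs over fractional bases can be solved in polynomial time [14].

### 2.1 Linear Programs for BDMST

With $x$ ranging over fractional spanning trees, define

$$\mathrm{LP}(t)=\min\{c\cdot x:\ A_v+t\le\deg_x(v)\le B_v+t\ \text{ for all } v\}.$$

This is a convex function of $t$. The following lemma is due to Király, Lau and Singh [15]. We recall their proof because we need the comparison with a fractional base.

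**Lemma 1** ([15]) *Let $x$ be a fractional base of a matroid on $E$ with costs $c$. Let $E_1,E_2,\dots$ be subsets of $E$, with each element in at most $\kappa\ge1$ of them, and let $b_i$ be integers.*

*If $x(E_i)\le b_i$ for all $i$, we can find in polynomial time a base $T$ with $c(T)\le c\cdot x$ and $|T\cap E_i|\le b_i+\kappa-1$ for all $i$. If instead $x(E_i)\ge b_i$ for all $i$, the same holds with $|T\cap E_i|\ge b_i-\kappa+1$.*

*Proof* For upper bounds, repeatedly move to an optimal vertex $x$ of the current linear program. Delete elements with $x_e=0$. Contract elements with $x_e=1$, lowering the affected $b_i$. Discard constraints with $|E_i|\le b_i+\kappa-1$. It suffices to show that one of these operations applies while $E\neq\emptyset$.

Suppose none does. By uncrossing, $x$ is determined by a chain of $p$ tight rank constraints and by $q$ tight sets $E_i$. Their incidence vectors are linearly independent, and $p+q=|E|$. Let $r=x(E)$ be the rank. Since $x>0$, we have $p\le r$, with equality only if $E$ is in the chain. Summing over the $q$ sets,

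$$\kappa(|E|-r)=\kappa\sum_e(1-x_e)\ge\sum_i(|E_i|-b_i)\ge\kappa q .$$

So equality holds throughout, and $p=r$. Then every element lies in exactly $\kappa$ of the $q$ sets, and $E$ is in the chain. This contradicts independence.

For lower bounds, apply the first part to the dual matroid, the point $1-x$ and the costs $-c$. □

An *ownership* of a forest assigns each edge to one of its two ends. The next lemma reduces the BDMST problem to merging two bases.

**Lemma 2** *Suppose that the programs for $t=\pm2$ are feasible. In polynomial time we can construct a forest matroid $M$ on a supergraph of $G$, costs $c'$, integers $(d_v)_{v\in V}$, a number $\Lambda$, and bases $N$ and $P$ of $M$ such that:*

(a) *Every base $T$ with $\deg_T(v)=d_v$ for all $v\in V$ contains a spanning tree of $G$ that obeys the bounds and has $c$-cost $c'(T)-\Lambda$.*

(b) *For all $v\in V$ we have $\deg_N(v)\le d_v-1$, and $v$ owns at least $d_v+1$ edges in a given ownership of $P$.*

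(c) *$c'(N)+c'(P)-\min_T c'(T)\le \mathrm{LP}(0)+D+\Lambda$, where $T$ ranges over the bases of $M$.*

*Proof* By convexity the program for $t=0$ is feasible. Replace $A_v$ by $\max(A_v,-2)$ and $B_v$ by $\min(B_v,n+1)$. This changes none of the programs with $|t|\le2$.

Let $d_v=B_v$ and $w_v=B_v-A_v$. For each $v$ add $w_v$ pendant edges at $v$ and $w_v$ isolated edges. All these edges have cost zero, and all their other endpoints are new vertices. Let $M$ be the direct sum of the graphic matroid of $G$ and, for each $v$, the uniform matroid of rank $w_v$ on these $2w_v$ edges. Then $M$ is a forest matroid.

The pendant edges at $v$ can carry any total weight in $[0,w_v]$. Hence, for $|t|\le 2$, $\mathrm{LP}(t)$ is the least cost of a fractional base $x$ of $M$ with $\deg_x(v)=d_v+t$ for all $v\in V$.

Let $\lambda\in\mathbb Q^V$ be optimal multipliers for these equations at $t=0$, and put $\lambda=0$ at the new vertices. Define $c'(uv)=c(uv)+\lambda_u+\lambda_v$ and $\Lambda=\sum_v\lambda_vd_v$. Then (a) holds, and duality gives $\min_Tc'(T)=\mathrm{LP}(0)+\Lambda$.

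Let $x^-$ and $x^+$ be optimal for $t=-2$ and $t=2$. The terms $\pm2\sum_v\lambda_v$ in their costs cancel, so

$$c'\cdot x^-+c'\cdot x^+=\mathrm{LP}(-2)+\mathrm{LP}(2)+2\Lambda. \tag{1}$$

Lemma 1 with $\kappa=2$ rounds $x^-$ to a base $N$ with $c'(N)\le c'\cdot x^-$ and $\deg_N(v)\le d_v-1$.

To obtain $P$, replace each element of $M$ by two parallel copies, one belonging to each of its ends. Write $x^+$ as a convex combination of bases. Root each of these forests, and give every edge to its upper end. A vertex then owns all but at most one of its edges. Averaging gives a fractional base of the doubled matroid, of cost $c'\cdot x^+$, with weight at least $d_v+1$ on the copies belonging to $v$.

Lemma 1 with $\kappa=1$ rounds this to a base $P$ with the required ownership and with $c'(P)\le c'\cdot x^+$. Now (c) follows from (1). □

## 3 Algorithmic Preliminaries

Throughout this section $M$ is a forest matroid with costs $c$ and bounds $A\le B$.

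### 3.1 Swaps

We use the symmetric exchange property [6]. For bases $T,T'$ and $e\in T\setminus T'$, there is an $f\in T'\setminus T$ such that both $T-e+f$ and $T'+e-f$ are bases.

Our algorithms maintain two bases $N$ and $P$. The edges of $P\setminus N$ are *plus* edges, and those of $N\setminus P$ are *minus* edges. Both kinds are *open*. The *slacks* of a vertex are

$$\ell_v=B_v-\deg_N(v),\qquad h_v=\deg_P(v)-A_v ,$$

and they may be infinite. A *swap* involves a plus edge $e$ and a minus edge $f$. It is one of the following operations, and is allowed when the result is a base.

* $N\leftarrow N+e-f$. This *accepts* $e$ and *rejects* $f$. It lowers $\ell$ by one at the ends of $e$ and raises $\ell$ by one at the ends of $f$.
* $P\leftarrow P-e+f$. This *rejects* $e$ and *accepts* $f$. It lowers $h$ by one at the ends of $e$ and raises $h$ by one at the ends of $f$.

In both cases $e$ and $f$ are *settled*: they are no longer open. No swap creates an open edge, and only the ends of the plus edge can lose slack. When no plus edge is left, $N=P$. This base obeys the bounds if all slacks are nonnegative.

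By symmetric exchange, we may choose any open edge and decide whether to accept or reject it. The edges that can complete that swap are its *partners*. We accept an edge *greedily* by using a most expensive partner, and reject it *greedily* by using a cheapest partner.

Let $m(N,P)$ be the least cost of a base $T$ with $N\cap P\subseteq T\subseteq N\cup P$. Define

$$\Psi=c(N)+c(P)-m(N,P).$$

**Lemma 3** *Greedily accepting or rejecting an open edge does not increase $\Psi$.*

*Proof* Let the edge be $g\in T_1\setminus T_2$, where $\{T_1,T_2\}=\{N,P\}$ before the swap, and let $g'$ be the partner used. Let $m$ and $m'$ be the values of $m(N,P)$ before and after the swap, and let $T^*$ attain $m'$. Note that $T_1\cap T_2\subseteq T^*\subseteq T_1\cup T_2$.

Suppose $g$ is accepted. Then $c(N)+c(P)$ changes by $c(g)-c(g')$, and $g\in T^*\setminus T_2$. Choose $g''\in T_2\setminus T^*$ such that $T^*-g+g''$ and $T_2+g-g''$ are bases. Then $g''$ is open and is a partner of $g$, so $c(g'')\le c(g')$. The base $T^*-g+g''$ lies between $T_1\cap T_2$ and $T_1\cup T_2$. Hence $m'-m\ge c(g)-c(g')$.

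Suppose $g$ is rejected. Then $c(N)+c(P)$ changes by $c(g')-c(g)$, and $g\in T_1\setminus T^*$. Choose $g''\in T^*\setminus T_1$ such that $T_1-g+g''$ and $T^*+g-g''$ are bases. Again $g''$ is a partner, so $c(g'')\ge c(g')$. The base $T^*+g-g''$ shows that $m'-m\ge c(g')-c(g)$. □

**Lemma 4** *Suppose $v$ meets no minus edge and $\ell_v,h_v\ge0$. We can settle all plus edges at $v$ by greedy swaps so that $\ell_v,h_v\ge0$ still holds. Each neighbor of $v$ along a plus edge loses at most one unit from one of its two slacks. No other vertex loses slack.*

*Proof* The number of plus edges at $v$ is $\deg_P(v)-\deg_N(v)$. This is at most $\ell_v+h_v$, because $A_v\le B_v$. Accept these edges while $\ell_v>0$, and reject the rest. Their partners are minus edges, which do not meet $v$. □

We call this operation *clearing* $v$.

### 3.2 Cycles of Swaps

The plus edges form a forest. From now on a *component* is a component of this forest, and it is *active* if it has an edge. A *request* names a minus edge and asks either to accept it or to reject it. The shortest-cycle argument below is borrowed from matroid intersection [8].

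**Lemma 5** *Suppose there is an active component, and each active component $K$ makes a request for a minus edge $f_K$. In polynomial time we can find a nonempty set $Z$ of active components and $|Z|$ swaps that grant the requests of $Z$ and settle exactly one plus edge in each member of $Z$. If all requests are to accept, the swaps can be made greedy.*

*Proof* The partners for accepting $f$ are the plus edges on the circuit in $P+f$. The partners for rejecting $f$ are the plus edges $e$ such that the circuit in $N+e$ contains $f$.

Suppose first that all requests are to accept. Fix a total order of the edges that refines the order by cost. Let $e_K$ be the largest partner of $f_K$. Map $K$ to the component containing $e_K$, and let $Z$ be a cycle of this map. The edges $e_K$ for $K\in Z$ lie one in each member of $Z$. They are therefore distinct, and so are the edges $f_K$.

Perform these swaps in decreasing order of $e_K$. If $e_K>e_{K'}$, then $e_K$ is not on the circuit of $f_{K'}$, so the earlier swap leaves that circuit unchanged. Thus each swap is allowed and greedy when its turn comes.

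For general requests, two components may want opposite things from the same edge. For each minus edge $f$, symmetric exchange gives a plus edge $\sigma(f)$ that is a partner both for accepting and for rejecting $f$. Map $K$ to the component containing $\sigma(f_K)$, and let $Z_0$ be a cycle of this map. The map is injective on $Z_0$, so the edges $f_K$ for $K\in Z_0$ are distinct.

Form a digraph on $Z_0$ with an arc $K\to K'$ whenever $K'$ contains a partner for the request of $K$. Loops are allowed. This digraph has a cycle, and we let $Z$ be a shortest one. For $K\in Z$, choose a partner $e_K$ for its request in the successor of $K$.

If $K\ne K'$ are in $Z$, then $e_{K'}$ is not a partner for the request of $K$, since otherwise there would be a shorter cycle. Hence the swap $P\leftarrow P-e_K+f_K$ leaves unchanged the circuit in $P+f_{K'}$ for every other accepting $K'$. Likewise, the swap $N\leftarrow N+e_K-f_K$ leaves unchanged the circuit in $N+e_{K'}$ for every other rejecting $K'$. Swaps of the two kinds change different bases. So all the swaps can be performed, in any order. □

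### 3.3 Witnesses

Let $I(S)$ be the set of edges with at least one end in $S$. A forest $T$ has at most $|S|-1$ edges inside a nonempty set $S$, so

$$|T\cap I(S)|\le\deg_T(S)\le|T\cap I(S)|+|S|-1. \tag{2}$$

The *level sets* of a vector $\lambda\ge0$ are the nonempty sets $\{v:\lambda_v>\theta\}$ with $\theta\ge0$. The vector $\lambda$ is a positive combination of their incidence vectors.

**Lemma 6** *Given $\lambda\ge0$, we can find a base $F$ with $\deg_F(S)\le\deg_T(S)+|S|-1$ for every level set $S$ of $\lambda$ and every base $T$.*

*Proof* The sets $I(S)$ form a chain. The greedy algorithm therefore finds a base $F$ that minimizes all the numbers $|F\cap I(S)|$ simultaneously. Now apply (2). □

**Lemma 7** *In polynomial time we can find either a base $P$ with $\deg_P(v)>A_v$ for all $v$, or a nonempty set $S$ with $\deg_T(S)<A(S)+2|S|$ for every base $T$.*

*Proof* Let $U=\{v:A_v\ge0\}$. We look for disjoint sets of $A_v+1$ edges at each $v\in U$ whose union is independent. By Rado's theorem [20], these exist unless some $S\subseteq U$ has $\operatorname{rank} I(S)<A(S)+|S|$. Matroid intersection finds one or the other. In the first case, extend the union to a base. In the second, apply (2). □

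## 4 MSTs with Degree Bounds: An Exact Algorithm

### 4.1 The Merge Algorithm

The algorithm allows one vertex of each component, its *root*, to be one unit short of slack. See Fig. 1.

```
Algorithm Merge(N, P)
  Choose a root in each component.
  while there is a plus edge
    if the root v of some active component meets no minus edge
      Clear v. Its former neighbors along plus edges become roots.
    else
      Each active component names a minus edge at its root v.
        It asks to reject this edge if ℓ_v = 0, and to accept it otherwise.
      Perform the swaps of Lemma 5.
      In each member of Z, the two ends of the settled plus edge
        become the roots of the two parts.
  output N.
```
**Fig. 1** Pseudo-code for Merge

**Theorem 8** *Let $A\le B$, and let $N$ and $P$ be bases of a forest matroid, for example two MSTs of a graph. Suppose that $\deg_N(v)<B_v$ and $\deg_P(v)>A_v$ for all $v$. Then* Merge *finds in polynomial time a base $T\subseteq N\cup P$ with $A_v\le\deg_T(v)\le B_v$ for all $v$.*

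*Proof* We show that the following invariant holds between iterations.

* All slacks are nonnegative.
* The root of an active component has $\ell+h\ge1$.
* Every non-root has $\ell\ge1$ and $h\ge1$.

It holds initially, since all slacks are at least one.

In the first case, Lemma 4 leaves $v$ isolated with nonnegative slacks. Each former neighbor was a non-root and loses at most one unit, so it qualifies as a root.

In the second case, consider $K\in Z$ with root $v$, and ignore for a moment the loss caused by the plus edge settled in $K$. If $\ell_v=0$, then $h_v\ge1$, and the rejection raises $\ell_v$. Otherwise $\ell_v\ge1$, and the acceptance raises $h_v$. So every vertex of $K$ now has both slacks at least one.

The settled plus edge splits $K$ in two and takes one unit from one vertex of each part. These two vertices qualify as roots. Components outside $Z$ lose no slack.

Each iteration settles a plus edge. At the end $N=P$ and all slacks are nonnegative. □

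Taking $A=B=d$ on a vertex set, and leaving the other vertices free, gives the intermediate value theorem stated in the abstract.

### 4.2 The MSTDB Problem

**Theorem 9** *Given a graph with costs and bounds $A\le B$, we can find in polynomial time one of the following:*

(i) *an MST $T$ with $A_v\le\deg_T(v)\le B_v$ for all $v$;*

(ii) *a nonempty set $S$ such that every MST $T$ has $\deg_T(S)>B(S)-3|S|$;*

(iii) *a nonempty set $S$ such that every MST $T$ has $\deg_T(S)<A(S)+2|S|$.*

*Proof* Work in the matroid of MSTs. Lemma 7 gives either (iii) or an MST $P$ with $\deg_P>A$.

If some fractional MST has degrees at most $B-2$, Lemma 1 gives an MST $N$ with $\deg_N<B$. Theorem 8 then gives (i).

Otherwise Farkas' lemma gives $\lambda\ge0$, supported where $B$ is finite, with $\sum_v\lambda_v(\deg_T(v)-B_v+2)>0$ for every MST $T$. Apply this to the tree $F$ of Lemma 6. Some level set $S$ must have $\deg_F(S)>B(S)-2|S|$, and Lemma 6 gives (ii). □

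## 5 Spanning Trees with Degree Bounds: A Second-Order Cost Guarantee

### 5.1 The CostMerge Algorithm

To use Lemma 3 we need greedy swaps, so we use Lemma 5 only with requests to accept. We pay for this with one more unit of slack in $P$. Each component now has a root and a *marked* vertex, which may coincide. See Fig. 2.

```
Algorithm CostMerge(N, P)                      (all swaps are greedy)
  Root each tree of the forest P.
  Reject every plus edge that is owned by its lower end.
  In each component, the top vertex is the root and is marked.
  while there is a plus edge
    if the marked vertex v of some active component meets no minus edge
      if v is not the root
        Reject the first edge vu on the path from v to the root. Mark u.
      Clear v. It becomes the marked root of its own component, and so
        does each neighbor that the clearing separates from v.
    else
      Each active component asks to accept a minus edge at its marked vertex.
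      Perform the swaps of Lemma 5.
      In each member of Z, let uw be the rejected plus edge, with u
        nearer the root. Move the mark to u. Make w the marked root
        of its part.
  output N.
```
**Fig. 2** Pseudo-code for CostMerge

**Theorem 10** *Let $A\le B$, and let $N$ and $P$ be bases of a forest matroid whose cheapest base costs $m$. Suppose that $\deg_N(v)<B_v$ for all $v$, and that we are given an ownership of $P$ in which each $v$ owns at least $A_v+1$ edges. Then* CostMerge *finds in polynomial time a base $T$ with $A_v\le\deg_T(v)\le B_v$ for all $v$ and*

$$c(T)\le c(N)+c(P)-m .$$

*Proof* Write $[\,\cdot\,]$ for the indicator of a statement. We show that, between iterations, every vertex satisfies

$$\ell_v\ge1-[v\text{ is a root}],\qquad h_v\ge2-[v\text{ is a root}]-[v\text{ is marked}]. \tag{3}$$

The initial rejections do not change $N$, so $\ell_v\ge1$. Of the edges that $v$ owns, only the edge to its parent can be rejected. Hence $h_v\ge0$.

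If $v$ is not the top vertex of its component, then the edge to its parent is still a plus edge, so the parent owns it. In this case $P$ contains that edge together with all the edges owned by $v$, and $h_v\ge2$. So (3) holds when the loop starts.

Consider the first case of the loop. If $v$ is not the root, then $h_v\ge1$, so $h_v\ge0$ after $vu$ is rejected. The vertex $u$ loses one unit of $h_u$. It was unmarked and now receives the mark, so it satisfies (3).

Whether or not $v$ was the root, Lemma 4 now applies to $v$. Each remaining neighbor of $v$ was neither a root nor marked. It is left with $\ell\ge0$ and $h\ge1$, which suffices for a marked root.

In the second case, $N$ does not change. In each $K\in Z$ the marked vertex gains a unit of $h$, so it no longer needs the mark. The ends $u$ and $w$ of the rejected edge lose one unit of $h$ each, and each is marked in its part. Components outside $Z$ lose no slack. So (3) is preserved.

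At the end $N=P=T$, and (3) shows that $T$ obeys the bounds. Also $\Psi=c(T)$ at the end, while initially $\Psi\le c(N)+c(P)-m$. Lemma 3 completes the proof. □

### 5.2 The BDMST Algorithm

**Theorem 11** *Let $G$ be a graph with arbitrary costs and bounds $A\le B$, and suppose that the programs defining $\mathrm{LP}(-2)$ and $\mathrm{LP}(2)$ are feasible. In polynomial time we can find a spanning tree $T$ with $A_v\le\deg_T(v)\le B_v$ for all $v$ and*

$$c(T)\le\mathrm{LP}(-2)+\mathrm{LP}(2)-\mathrm{LP}(0)=\mathrm{LP}(0)+D.$$

*Proof* Apply Lemma 2. Run CostMerge on $M$ with the costs $c'$, with both bounds equal to $d_v$ at each $v\in V$, and with the new vertices free. Part (b) of the lemma supplies the hypotheses of Theorem 10. Parts (c) and (a) turn its output into the required tree. □

Second differences of a convex function cannot be large very often. For the next statement, fix $G$ and $c$. Let $f(B)$ be the LP value with the upper bound $B$ at every vertex and no lower bounds. Let $B_0$ be the least integer for which this program is feasible, and let $R$ be $f(B_0)$ minus the cost of an MST.

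**Corollary 12** *For each integer $B\ge B_0+2$, Theorem 11 gives a tree $T_B$ of maximum degree at most $B$, and*

$$\sum_{B\ge B_0+2}(B-B_0)\,\bigl(c(T_B)-f(B)\bigr)\le4R .$$

*If the costs are integers in $[0,W]$, the algorithm returns an optimal tree for all but at most $2+\sqrt{8nW}$ of the integers $B\ge B_0$.*

*Proof* For $j>B_0$ let $s_j=f(j-1)-2f(j)+f(j+1)\ge0$. For $j\ge n-1$, the value $f(j)$ is the cost of an MST. Summation by parts therefore gives $\sum_{j>B_0}(j-B_0)s_j=R$.

By Theorem 11, $0\le c(T_B)-f(B)\le s_{B-1}+2s_B+s_{B+1}$. In the weighted sum, $s_j$ receives a coefficient of at most $4(j-B_0)$. This proves the inequality.

With integer costs, $T_B$ is optimal whenever $c(T_B)-f(B)<1$. If this fails for $q$ values $B\ge B_0+2$, then $q^2/2\le4R\le4nW$. □

The guarantee $c(T_B)\le f(B-1)$ of Singh and Lau bounds only the unweighted sum of the errors by $R$. That bound allows every relevant value of $B$ to be an exception.

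## 6 MSTs with a Complete Degree Sequence

Let $n\ge3$, and let $d$ be a vector of positive integers on $V$ with sum $2n-2$. Let $H=\{v:d_v\ge2\}$ and $k=|H|$. Let $\mathcal T$ be the set of MSTs in which every vertex outside $H$ is a leaf.

If $d$ is the degree sequence of an MST, then for every $S\subseteq H$ some $T\in\mathcal T$ has $\deg_T(S)\le d(S)$. We show that this condition is sufficient when it holds with a margin.

**Theorem 13** *Suppose that for every $S\subseteq H$ there is a tree $T\in\mathcal T$ with*

$$\deg_T(S)\le d(S)-16\min(|S|,|H\setminus S|). \tag{4}$$

*Then $G$ has an MST with degree sequence exactly $d$, and we can find one in polynomial time.*

If $k\ge2$, condition (4) forces $d_v\ge17$ on $H$. The idea of the proof is that only a small part of $H$ needs to be constrained, as in expander pruning [21]. The rest of $H$ can then be corrected by moving leaves.

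### 6.1 Inner Trees

By (4), $\mathcal T$ is nonempty. Its members therefore consist of an arbitrary MST $F$ of $G[H]$, the *inner tree*, together with an arbitrary cheapest edge from each $y\notin H$ to $H$. So $\mathcal T$ is the set of bases of a forest matroid.

Let $\Gamma(y)\subseteq H$ be the set of ends of the cheapest edges from $y$. For $S\subseteq H$ define

$$a(S)=d(S)-|\{y:\Gamma(y)\cap S\ne\emptyset\}|,\qquad b(S)=d(S)-|\{y:\Gamma(y)\subseteq S\}| .$$

The functions $-a$ and $b$ are submodular and vanish on $\emptyset$. Moreover $a(S)+b(H\setminus S)=2k-2$. If $T\in\mathcal T$ has inner tree $F$, then

$$\deg_F(S)-b(S)\ \le\ \deg_T(S)-d(S)\ \le\ \deg_F(S)-a(S). \tag{5}$$

Call $S$ *small* if $|S|\le k/2$, and *medium* if $k/4\le|S|\le3k/4$. By Hall's theorem, an inner tree $F$ extends to a member of $\mathcal T$ with degrees at most $d$ on $H$ if and only if $\deg_F(S)\le b(S)$ for all $S\subseteq H$. Such a tree has degree sequence exactly $d$, by counting. Taking complements, it suffices to find $F$ with

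$$a(S)\le\deg_F(S)\le b(S)\quad\text{for all small }S. \tag{6}$$

By (4) and (5), every medium set has $b(S)\ge4k$. Its complement is also medium, so it has $a(S)<0$.

**Claim 14** *Some fractional MST $x$ of $G[H]$ satisfies $\deg_x(S)+3|S|\le b(S)$ for all small $S$.*

*Proof* We may assume $k\ge2$. Choose $x$ and $t$ to maximize $t$ subject to $\deg_x(S)+t|S|\le b(S)$ for all small $S$. Suppose that $t<3$.

A tight set has $b(S)<2k+3k/2<4k$, so it has fewer than $k/4$ elements. The union of two tight sets is therefore small. By submodularity, the tight sets are closed under union and intersection.

By duality, $x$ minimizes $\sum_v\lambda_v\deg_x(v)$ over fractional MSTs, for some nonzero $\lambda$ that is a nonnegative combination of incidence vectors of tight sets. Each level set of $\lambda$ is a union of intersections of these sets, so it is tight.

By Lemma 6, (4) and (5), there is an MST $F$ of $G[H]$ such that every level set $S$ has

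$$\deg_F(S)\le b(S)-15|S|<b(S)-t|S|=\deg_x(S).$$

This contradicts the minimality of $x$. □

**Claim 15** *Let $g$ be submodular on $H$, zero on $\emptyset$, and positive on medium sets. Then there is a set $X$ with $|X|<k/4$ such that $g(S)\ge g(S\cap X)$ for all small $S$.*

*Proof* Let $X$ minimize $g$ among sets of size at most $3k/4$. Since $g(X)\le0$, we have $|X|<k/4$. If $S$ is small, then $|S\cup X|\le3k/4$. Hence $g(S)\ge g(S\cap X)+g(S\cup X)-g(X)\ge g(S\cap X)$. □

### 6.2 Proof of Theorem 13

*Existence.* Round the point $x$ of Claim 14 by Lemma 1, with the upper bounds $\lceil\deg_x(v)\rceil$. We get an inner tree $F_N$ with $\deg_{F_N}(v)<\deg_x(v)+2$ for all $v\in H$. So $\deg_{F_N}(S)+|S|\le b(S)$ for all small $S$.

Let $X_1$ be the set given by Claim 15 for $g=-a$. For $S\subseteq X_1$, condition (4) applied to $H\setminus S$ gives a tree $T\in\mathcal T$ with $\deg_T(S)\ge d(S)+16|S|$. By Lemma 7, some $P\in\mathcal T$ has $\deg_P>d$ on $X_1$. Let $F_P$ be its inner tree.

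Put $u(v)=\deg_{F_N}(v)+\deg_{F_P}(v)$. Then $u(H)<4k$, so Claim 15 applies to $g=b-u$ and gives a set $X_2$. All subsets of $X_2$ are small. By Hall's theorem, $F_N$ therefore extends to a tree $N\in\mathcal T$ with $\deg_N<d$ on $X_2$.

Apply Theorem 8 with the lower bounds $d$ on $X_1$, the upper bounds $d$ on $X_2$, and no other bounds. We obtain $T\in\mathcal T$ with $T\subseteq N\cup P$. Its inner tree $F$ has $\deg_F\le u$, so for every small $S$,

$$
\begin{aligned}
\deg_F(S)-a(S)&\ge\deg_F(S\cap X_1)-a(S\cap X_1),\\
b(S)-\deg_F(S)&\ge b(S\cap X_2)-\deg_F(S\cap X_2).
\end{aligned} \tag{7}
$$

Both right-hand sides are nonnegative by (5). This proves (6).

*Algorithm.* We do not compute $X_1$ and $X_2$. Given any fractional MST $x$ of $G[H]$, round it to $F_N$ as above. Then run the construction with sets $Y_1\subseteq X_1$ and $Y_2\subseteq X_2$ in place of $X_1$ and $X_2$, starting from $Y_1=Y_2=\emptyset$. Here $X_2$ refers to the current $F_N$ and $P$. The inequalities (7) remain valid, because they use only Claim 15 and $\deg_F\le u$.

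If the resulting $F$ does not extend to a tree with degrees $d$, a Hall violator or its complement is a small set violating (6). Among the subsets of this set, find by submodular minimization an inclusion-minimal minimizer $S$ of $\deg_F-a$ or of $b-\deg_F$, according to the side that is violated. Let $i=1$ in the first case and $i=2$ in the second.

By (7) and minimality, $S\subseteq X_i$. By (5), $S\not\subseteq Y_i$. Add $S$ to $Y_i$ and repeat. We recompute $P$ only when $Y_1$ grows, and then we reset $Y_2$ to $\emptyset$. There are $O(k^2)$ repetitions.

The only step that can fail is the extension of $F_N$ to $N$. In that case we find $S\subseteq Y_2$ with $\deg_{F_N}(S)+|S|>b(S)$, so $x$ violates the inequality of Claim 14 for $S$.

Thus, for any fractional MST $x$, we either find the desired tree or separate $x$ from the nonempty polytope of Claim 14. The ellipsoid method [14], run with this procedure and with separation for the fractional MSTs of $G[H]$, finds the tree in polynomial time. □

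## Appendix: Tightness of the Analysis

**Theorem 16** *Theorem 8 fails for MSTs if either strict inequality is made weak, even when the other holds with an arbitrarily large margin.*

*Proof* Let $R$ be a tree with a center $r$ that has $q\ge2$ neighbors, each of which has $q-1$ further leaves. Form $G$ from $R$ and a disjoint copy of $R$, with all these edges of cost 1. Join each vertex to its copy by an edge of cost 0.

An MST consists of all the edges of cost 0 and, for each edge of $R$, either that edge or its copy. Constrain $r$ and its neighbors in $R$, and leave the other vertices free. One MST gives all constrained vertices degree 1, and another gives them all degree $q+1$.

No MST gives the neighbors degree 1 and $r$ degree 2. No MST gives the neighbors degree $q+1$ and $r$ degree $q$. Taking these two targets as $A=B$ gives the two counterexamples. □

**Theorem 17** *Unless P = NP, there is an $\varepsilon>0$ such that no polynomial-time algorithm finds, on all instances satisfying the hypothesis of Theorem 11, a tree that obeys the bounds and costs at most $\mathrm{OPT}+\varepsilon D$. This holds even with the upper bound 4 at all vertices, no lower bounds, and costs in $\{0,1,2\}$.*

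*Proof* The travelling salesman problem with distances 1 and 2 has no approximation scheme unless P = NP [1, 19]. Take an instance on $p$ cities. Attach two new vertices to each city by *private* edges of cost 0. Complete the graph with *extra* edges of cost 2.

The graph has a Hamiltonian path of cost at most $6p$, so the hypothesis of Theorem 11 holds. Since $0\le\mathrm{LP}(2)\le\mathrm{LP}(0)$, we have $D\le\mathrm{LP}(-2)\le6p$. A Hamiltonian path on the cities together with all private edges is a feasible tree. So $\mathrm{OPT}$ is at most the length of an optimal tour.

Conversely, suppose a feasible tree $T$ has $i$ extra edges and omits $j$ private edges. Root $T$ at a city. A new vertex whose private edge is omitted has an extra edge to its parent, so $j\le i$.

The tree has $p-1-i+j$ edges between cities. A city with $j'$ omitted private edges meets at most $2+j'$ of them. Deleting at most $j$ of these edges therefore leaves disjoint paths with at least $p-1-i$ edges in total. Adding at most $i+1$ edges gives a tour of length at most $c(T)+2$.

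An algorithm as in the statement would thus approximate the tour within a factor $1+6\varepsilon+2/p$. This is impossible for small $\varepsilon$ unless P = NP. □
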